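# The Price of Interaction Matrices in Multitask Online Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove regret lower bounds for Multitask Online Mirror Descent (MT-OMD) on the simplex that hold for every interaction matrix, base regularizer and constant learning rate. Let $N$ be the number of tasks, $d$ the dimension, and $T$ a horizon at least polynomial in the other parameters. Against comparators of variance $\sigma^2$, every instance of MT-OMD has regret $\Omega\big(\sqrt{(1+\sigma^2N)\,T\ln d}\big)$. The bound of Cesa-Bianchi et al. (2022) therefore cannot be improved within their framework, although the minimax rate is only $\sqrt{(\sigma^2N+\ln d)\,T}$ for $\sigma\le 1/2$. We then construct a convex set of comparators with minimax regret $\Theta(\sqrt{T\ln d})$, as for a single task, on which the best instance of MT-OMD has regret $\Theta\big(\sqrt{NT\ln(1+d/N)}\big)$. For $d\ge N^2$, this is no better than learning the tasks independently.

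## 1 Introduction

An online learner facing $N$ tasks in dimension $d$ has two ways to reduce its regret. It can share information between similar tasks, which improves the dependence on $N$. It can also use a regularizer suited to the decision set, which on the simplex turns a factor $\sqrt d$ into $\sqrt{\ln d}$. The MT-OMD algorithm of Cesa-Bianchi, Laforgue, Paudice and Pontil (2022) does both. It mixes the task models with the square root of an interaction matrix $A$, and applies a base regularizer $\psi$ to each of the $N$ resulting vectors. On the simplex, its regret is $O\big(\sqrt{(1+\sigma^2(N-1))\,T\ln d}\big)$, where $\sigma^2$ is the task variance. Its authors suggest that the two gains are independent of each other, and propose adaptation to the best matrix as a next step. One is thus led to ask what the best pair $(A,\psi)$ can achieve.

In this work, we answer this question up to constants for two families of comparators. On the small-variance sets of Cesa-Bianchi et al. (2022), their choice of $(A,\psi)$ is already optimal. Every other choice also pays for the *product* of $\sigma^2N$ and $\ln d$, while an algorithm outside the framework pays for their *sum* when $\sigma\le1/2$. On the second family, where tasks are known mixtures of unknown prototypes, a simple algorithm has regret $2\sqrt{T\ln d}$ and so obtains both gains in full. MT-OMD can obtain either gain, but its regret is always $\Omega(\sqrt{\min\{N,d\}\,T})$. For $d\ge N^2$ it loses a factor $\sqrt N$. No larger loss is possible, since independent learning is itself an instance of MT-OMD.

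Our bounds concern the regret that the algorithm actually incurs. The main difficulty is that $\psi$ is arbitrary: it need not be homogeneous, strongly convex or twice differentiable, and it may be designed with knowledge of the comparator set. Section 2 describes the setting and Section 3 presents the lower bounds. Section 4 gives the algorithms that escape them.

**Related work.** Interaction matrices go back to Evgeniou et al. (2005) and, in online learning, to Cavallanti et al. (2010). Later work learns the matrix (Laforgue et al., 2022) or restricts communication to a network (Achddou et al., 2024). The lower bounds in these last two papers, like that of Cesa-Bianchi et al. (2022), concern Euclidean balls. Bounds that are additive in $N$ and $\ln d$ are known when the tasks share a few best experts (Abernethy et al., 2007; Koolen et al., 2012), and Kakade et al. (2012) couple tasks through matrix norms. The algorithms of Section 4 are in this spirit, and their analysis is standard. Our contribution is the proof that no instance of MT-OMD can match them.

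Mirror descent with an unrestricted regularizer is nearly minimax optimal on symmetric domains (Srebro et al., 2011), but restricted families can fail. The closest result to ours is due to Levy and Duchi (2019), who show that unconstrained mirror descent with any quadratic regularizer loses a factor $\sqrt{d/\ln d}$ against the $\ell_1$ ball. For $d\le N$, we obtain the same loss with arbitrary base regularizers and with projections. Johnson et al. (2025) show that fixed coordinatewise regularizers are not anytime optimal on $\ell_p$ balls, and Gupta et al. (2026) separate block norms from the Euclidean and entropic regularizers. Our adversary builds on the loops and straight lines that Gravin et al. (2017) use against multiplicative weights. Our second example uses the classical embedding of $\ell_2^N$ into $\ell_1^{O(N)}$ (Figiel et al., 1977; Kashin, 1977).

## 2 Multitask Online Learning

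**Problem formulation.** Let $N\ge2$ and $d\ge4$, and let $\Delta$ be the probability simplex in $\mathbb R^d$. A compound model is an $N\times d$ matrix $u$ with rows $u^{(i)}$ and average row $\bar u$. We write $u_0$ for the matrix with all entries $1/d$, and $\mathcal H$ for the affine space of matrices whose rows sum to one. Balls, interiors and gradients are taken relative to $\mathcal H$.

In round $t$, the learner holds $x_t\in\mathcal H$. The adversary activates a task $i_t$ and chooses a loss vector in $[-1,1]^d$. Placing this vector in row $i_t$ gives an element $g_t$ of the set $\mathcal G$ of matrices with entries in $[-1,1]$ and at most one nonzero row. The regret against $u$ is
$$R_T(u)=\sum_{t=1}^T\langle g_t,x_t-u\rangle .$$
For a comparator set $\mathcal U\subseteq\Delta^N$, let $R_T(\mathcal U)$ be the supremum of $R_T(u)$ over $u\in\mathcal U$ and all loss sequences. The minimax regret $R_T^*(\mathcal U)$ is its infimum over all algorithms. Distances are measured in the norm
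$$\|x\|=\max_{i\le N}\|x^{(i)}\|_1=\max_{g\in\mathcal G}\,\langle g,x\rangle .$$
The letters $c$ and $C$ denote positive absolute constants.

**Reminders on MT-OMD.** We allow more freedom than the original algorithm does.

**Definition.** An *instance of MT-OMD* consists of an invertible $N\times N$ matrix $S$ with rows $s_1,\dots,s_N$, convex functions $\psi_1,\dots,\psi_N:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, a closed convex set $K\subseteq\mathcal H$, and a point $x_1\in K$. Its update is
$$x_{t+1}=\operatorname*{arg\,min}_{x\in K}\ \langle g_t,x\rangle+B_\Psi(x,x_t),\qquad \Psi(x)=\sum_{k=1}^N\psi_k(s_kx), \tag{1}$$
where $B_\Psi$ is the Bregman divergence. We only require the update to be well defined: the minimizer exists and is unique, and $\Psi$ is differentiable at every iterate.

The original algorithm has $S=A^{1/2}$ and $\psi_k=\psi/\eta$, where $\eta$ is the learning rate. Its projection set $K$ is either $\Delta^N$ or the comparator set. Here all parameters may depend on $T$ and on $\mathcal U$.

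## 3 Regret Analysis

We first state a lower bound for a general family of comparators, and then derive both separations from it. Full proofs are in Appendix A.

For a row-stochastic matrix $\Pi\in\mathbb R^{N\times m}$, define
$$\mathcal U_\Pi=\{\Pi\theta:\theta\in\Delta^m\},\qquad \kappa(S,\Pi)=\frac1N\sum_{k=1}^N\frac{\|s_k\Pi\|_1}{\|s_k\|_2}.$$
In $\mathcal U_\Pi$, each task is a fixed mixture of $m$ prototypes, the rows of $\theta$. The number $\kappa$ is small when the rows of $S$ nearly cancel the prototypes.

**Theorem 1.** *Let $d\ge2m$ and $b=\lfloor\log_2(d/m)\rfloor$. Consider any instance of MT-OMD such that $K$ contains $\mathcal U_\Pi$ and the ball of radius $2\mu>0$ around $u_0$. If $T\ge5bN^2\max\{1,N^8/\mu^2\}$, then*
$$R_T(\mathcal U_\Pi)\ \ge\ \frac{\kappa(S,\Pi)}{900}\sqrt{NTb}.$$

*Proof sketch.* Since $S$ is invertible, the conjugate of $\Psi$ is a sum of $N$ terms, each of which sees one linear combination of the tasks' cumulative gradients. Its expectation under random gradients thus depends only on the marginal laws of these combinations. Small regret forces this expectation to be small for independent random signs. We keep the marginals but change the coupling, so that all $N$ combinations align with the same comparator. By Fenchel's inequality, this comparator is far away in Bregman divergence, and the algorithm cannot reach it cheaply. We run this argument at a scale where projections play no role, and repeat it while the comparator follows a martingale. The martingale halves the support of each prototype $b$ times. ∎

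### 3.1 Comparators with Small Variance

The comparators of variance at most $\sigma^2$ in Cesa-Bianchi et al. (2022, Section 3.3) form the polytope
$$\mathbf\Delta_\sigma=\big\{u\in\Delta^N:\ u^{(i)}_j\ge(1-\sigma)\,u^{(i')}_j\ \text{ for all } i,i',j\big\}.$$
They prove that an entropic instance of MT-OMD satisfies $R_T(\mathbf\Delta_\sigma)\le\sqrt{2(1+\sigma^2(N-1))\,T\ln d}$. No other matrix or regularizer does better.

**Theorem 2.** *Let $0<\sigma\le1$ and $T\ge20N^{10}d^3/\sigma^2$. Every instance of MT-OMD with $K\supseteq\mathbf\Delta_\sigma$ satisfies*
$$R_T(\mathbf\Delta_\sigma)\ge c\sqrt{(1+\sigma^2(N-1))\,T\ln d}.$$
*In contrast, if $\sigma\le1/2$, then $R_T^*(\mathbf\Delta_\sigma)=\Theta\big(\sqrt{(\sigma^2N+\ln d)\,T}\big)$.*

The lower bound already holds against comparators with at most two distinct rows. The ratio of the two rates is of order $\sqrt{\min\{1+\sigma^2N,\ln d\}}$, which reaches $\sqrt N$ only in exponential dimension. Our next example removes this restriction.

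### 3.2 A Maximal Separation

Suppose that the tasks are described by $D$ known binary attributes, stored in a matrix $\Phi\in\{\pm1\}^{N\times D}$ with columns $\phi_l$. Each value of each attribute has an unknown prototype, and a task is the average of its $D$ prototypes. The comparator set is then $\mathcal U_\Pi$, where $\Pi$ has the $2D$ columns
$$\frac{\mathbf 1+\phi_l}{2D}\quad\text{and}\quad\frac{\mathbf 1-\phi_l}{2D},\qquad l\le D. \tag{2}$$

**Theorem 3.** *For every $N$, there is a matrix $\Phi$ with $D=128N$ such that the following holds for all $d\ge4$ and $T\ge180N^{11}d^3$.*

1. *The minimax regret is $R_T^*(\mathcal U_\Pi)=\Theta(\sqrt{T\ln d})$.*
2. *Every instance of MT-OMD with $K\supseteq\mathcal U_\Pi$ has $R_T(\mathcal U_\Pi)\ge c\sqrt{NT\ln(1+d/N)}$.*
3. *Some instance with $K=\Delta^N$ has $R_T(\mathcal U_\Pi)\le C\sqrt{NT\ln(1+d/N)}$.*

When $d\le N$, the best rate of MT-OMD is $\sqrt{dT}$, and the Euclidean regularizer attains it. Sharing then removes the dependence on $N$, but no regularizer can improve the dependence on $d$. When $d\ge N^2$, the best rate is $\sqrt{NT\ln d}$, which independent copies of Exponentiated Gradient (EG) attain. The dependence on $d$ is then logarithmic, but no matrix can improve the dependence on $N$.

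### 3.3 Additional Remarks

**Remark (Lazy updates).** The lower bounds also hold for Follow-the-Regularized-Leader (FTRL) with regularizer $\Psi$. The proof uses the update only through property (P) in Appendix A.1, which FTRL satisfies.

**Remark (Decreasing learning rates).** Up to constants, the lower bounds extend to update (1) with $g_t$ multiplied by $\eta_t\propto t^{-1/2}$ or by $\eta_t\propto(\sum_{s\le t}\|g_s\|_q^2)^{-1/2}$. The adversary first plays the all-ones loss vector for $\lceil T/2\rceil$ rounds, which changes neither the iterate nor the regret. All later rates then lie in a fixed interval $[\eta_*,\sqrt2\eta_*]$.

Next, it takes a sequence $(g_t)$ of length $\lfloor T/2\rfloor$ with regret $R$ for the constant rate $\eta_*$. It plays $w_tg_t$, where $w_t\in[1/\sqrt2,1]$ solves $w_t\eta_t=\eta_*$. Such a $w_t$ exists by continuity, and the iterates are unchanged. Since $1/w_t$ is nonincreasing, summation by parts shows that some prefix has regret at least $R/\sqrt2$.

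**Remark (Horizon).** The large powers in the conditions on $T$ serve only to rule out projections, and we have not optimized them. The closed-form multitask EG update of Cesa-Bianchi et al. (2022, Section 4) is an instance with $K=\mathcal H$. For that algorithm, $T\ge5N^2\log_2d$ suffices.

## 4 Algorithms

We now describe two algorithms that attain the minimax rates above.

**A relative regularizer.** On $\mathbf\Delta_\sigma$, we let the average task set the scale on which deviations are measured. With the conventions $0\ln0=0/0=0$, let
$$\Gamma(u)=\sum_j\bar u_j\ln(d\,\bar u_j)+\sum_{i,j}\frac{\big(u^{(i)}_j-\bar u_j\big)^2}{\bar u_j}.$$
Each term of the second sum involves two linear combinations of the tasks, whereas each term of $\Psi$ involves one.

**Proposition 4.** *Let $0<\sigma\le1/2$. With a suitable learning rate, FTRL on $\mathbf\Delta_\sigma$ with regularizer $\Gamma$ has $R_T(\mathbf\Delta_\sigma)\le3\sqrt{(4\sigma^2N+\ln d)\,T}$.*

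**One learner per prototype.** For the model (2), we run $2D$ copies of EG, one for each value of each attribute. The active task predicts the average of its $D$ copies and passes the loss vector to each of them. This algorithm also shares updates linearly, but it maintains more than $N$ internal models.

**Proposition 5.** *With learning rate $2\sqrt{(\ln d)/T}$, this algorithm has $R_T(\mathcal U_\Pi)\le2\sqrt{T\ln d}$ for every $\Phi$.*

## 5 Conclusion

We determined the best regret that MT-OMD can achieve on two families of comparators. On the simplex, the multitask gain and the geometric gain can be incompatible for this algorithm even when both are attainable by other means. Our bounds do not cover methods that change the matrix over time or aggregate several instances. Other open questions are the behavior at short horizons, and the power of regularizers $\sum_k\psi_k(s_kx)$ with more than $N$ terms.

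## References

- J. Abernethy, P. Bartlett, A. Rakhlin. Multitask learning with expert advice. *COLT*, 2007.
- J. Achddou, N. Cesa-Bianchi, P. Laforgue. Multitask online learning: Listen to the neighborhood buzz. *AISTATS*, 2024.
- G. Cavallanti, N. Cesa-Bianchi, C. Gentile. Linear algorithms for online multitask classification. *JMLR*, 2010.
- N. Cesa-Bianchi, P. Laforgue, A. Paudice, M. Pontil. Multitask online mirror descent. *TMLR*, 2022. arXiv:2106.02393.
- T. Evgeniou, C. Micchelli, M. Pontil. Learning multiple tasks with kernel methods. *JMLR*, 2005.
- T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.*, 1977.
- N. Gravin, Y. Peres, B. Sivan. Tight lower bounds for multiplicative weights algorithmic families. *ICALP*, 2017.
- S. Gupta, J. Moondra, M. Singh. Block-norm geometries for online mirror descent with sparse losses. arXiv:2602.13177, 2026.
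- E. Johnson, D. Martínez-Rubio, C. Pike-Burke, P. Rebeschini. On the necessity of adaptive regularisation: Optimal anytime online learning on $\ell_p$-balls. arXiv:2506.19752, 2025.
- S. Kakade, S. Shalev-Shwartz, A. Tewari. Regularization techniques for learning with matrices. *JMLR*, 2012.
- B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.
- W. Koolen, D. Adamskiy, M. Warmuth. Putting Bayes to sleep. *NeurIPS*, 2012.
- P. Laforgue, A. Della Vecchia, N. Cesa-Bianchi, L. Rosasco. AdaTask: Adaptive multitask online learning. arXiv:2205.15802, 2022.
- D. Levy, J. Duchi. Necessary and sufficient geometries for gradient methods. *NeurIPS*, 2019.
- F. Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.
- N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.
- S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.
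- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Technical Proofs

Elements of $\mathbb R^d$ are row vectors, and $H_0$ is the subspace of those that sum to zero. We repeatedly use Khintchine's inequality (Szarek, 1976): for independent uniform signs $\xi_t$ and real numbers $\alpha_t$,
$$\mathbb E\Big|\sum_t\xi_t\alpha_t\Big|\ge\frac{\|\alpha\|_2}{\sqrt2}. \tag{3}$$

### A.1 Proof of Theorem 1

Absorbing scale factors into the $\psi_k$, we assume that $\|s_k\|_2=1$ for all $k$. The first building block extracts a small amount of regret from an arbitrary state of the algorithm.

**Lemma 6.** *Suppose that $K$ contains the ball of radius $\mu$ around $u$, and let $0<\rho\le\mu/N^4$. Let $a_1,\dots,a_m\in\mathbb R^N$ be column vectors with $\sum_l|a_{l,i}|\le1$ for all $i$. Let $f_1,\dots,f_m\in H_0$ have disjoint supports and unit $\ell_1$ norm. Set*
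$$Z_\zeta=\sum_l\zeta_l\,a_lf_l,\qquad Q=\sum_{k,l}|s_ka_l|,\qquad r=\frac{\rho\,Q\sqrt N}{24}.$$
*After any history, there are $\zeta\in\{\pm1\}^m$ and a continuation of at most $5N^2$ rounds during which the regret against $u+\rho Z_\zeta$ is at least $r$.*

*Proof.* The case $r=0$ is trivial, so let $r>0$. Put $n=N^2$. Since $Q\le\sum_k\|s_k\|_1\le N^{3/2}$, we have $24nr\le\mu$.

Suppose that the claim fails. Regret is affine in the comparator, so every continuation of at most $5n$ rounds has regret at most $r$ against $u+\rho Z_\zeta$, for all $\zeta\in[-1,1]^m$.

**Step 1: moving close to $u$.** We say that the adversary *chases* a point $u'$ if it always chooses $g_t\in\mathcal G$ with $\langle g_t,x_t-u'\rangle=\|x_t-u'\|$. Chasing $u$ for $n$ rounds gives regret at most $r$. Hence, after fewer than $n$ rounds, the iterate is a point $x$ with
$$\|x-u\|\le r/n .$$
We stop there, and note that $x$ is interior to $K$. These rounds have regret at least $0$ against $u$ and at most $r$ against $u-\rho Z_\zeta$. They therefore have regret at least $-r$ against $u+\rho Z_\zeta$. This gives:

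> **(R)** Every continuation from $x$ of at most $4n$ rounds has regret at most $r$ against $u$, and at most $2r$ against $u+\rho Z_\zeta$ for all $\zeta\in[-1,1]^m$.

Define
$$F(z)=B_\Psi(z,x),\qquad P(G)=\sup_{z\in\mathcal H}\big\{\langle G,x-z\rangle-F(z)\big\}.$$
Then $F\ge0$, $F(x)=0$ and $P(0)=0$. Whenever an update lands in the interior of $K$, we have $\nabla\Psi(x_{t+1})=\nabla\Psi(x_t)-g_t$ along $\mathcal H$. This gives:

> **(P)** Consider a continuation from $x$ whose gradients sum to $G$. If all its earlier iterates are interior to $K$, then its last iterate is the unique minimizer $X(G)$ of $\langle G,\cdot\rangle+F$ over $K$.

Comparing $X(G)$ with $x$ yields
$$F(X(G))\le\langle G,x-X(G)\rangle. \tag{4}$$
If $X(G)$ is itself interior, then by convexity it attains the supremum defining $P(G)$.

**Step 2: projections are inactive.** Fix $g\in\mathcal G$ and play it repeatedly, producing iterates $z_0=x,z_1,z_2,\dots$ We show by induction on $t\le2n$ that $z_t$ is interior and that $\langle g,x-z_t\rangle\le r$. Both claims hold for $t=0$.

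Assume that they hold before time $t$. Each of the first $t$ rounds then has regret at least $-r-r/n$ against $u$. If $z_t$ were not interior, we would have $\|z_t-u\|\ge\mu$. One further round chasing $u$ would bring the regret to at least $\mu-(2n+2)r>r$, contradicting (R). So $z_t$ is interior.

Now play $-g$ for $t$ rounds. By (P), the iterates retrace their path. The regret of these $2t$ rounds is
$$\sum_{s=0}^{t-1}\langle g,z_s\rangle-\sum_{s=1}^{t}\langle g,z_s\rangle=\langle g,x-z_t\rangle,$$
which is at most $r$ by (R). This completes the induction.

It follows that $P(2ng)\le2n\langle g,x-z_{2n}\rangle\le2nr$. Using the definition of $P$ and maximizing over $g\in\mathcal G$, we get
$$F(z)\ge2n\big(\|z-x\|-r\big)\qquad\text{for all }z\in\mathcal H.$$
If $G$ is a sum of at most $n$ elements of $\mathcal G$, the right-hand side of (4) is at most $n\|X(G)-x\|$. The two bounds give $\|X(G)-x\|\le2r$, and so $\|X(G)-u\|\le3r<\mu$. By (P) and induction, *every* continuation from $x$ of at most $n$ rounds has only interior iterates.

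**Step 3: the conjugate is small on noise.** Let $h_l=\operatorname{sign}(f_l)\in\{-1,0,1\}^d$, so that $\langle h_l,f_{l'}\rangle$ equals $1$ if $l=l'$ and $0$ otherwise. Over $n$ rounds, activate each task $N$ times in a fixed order. In round $t$, use the loss vector $\sum_l\xi_{t,l}h_l$, where the $\xi_{t,l}$ are independent uniform signs. Write $G_t=g_1+\dots+g_t$.

Then play $-g_n,\dots,-g_1$. By Step 2 and (P), the iterates again retrace their path. The $2n$ gradients sum to zero, so the regret does not depend on the comparator, and (R) gives
$$\sum_{t=1}^n\langle g_t,X(G_{t-1})-x\rangle+\sum_{t=1}^n\langle g_t,x-X(G_t)\rangle\le r .$$
The first sum has mean zero. Since $X(G_t)$ attains $P(G_t)$, we have $P(G_t)-P(G_{t-1})\le\langle g_t,x-X(G_t)\rangle$. The second sum is therefore at least $P(G_n)$, and
$$\mathbb E\,P(G_n)\le r. \tag{5}$$

**Step 4: changing the coupling.** Let $v_1,\dots,v_N$ be the columns of $S^{-1}$. Since $s_kv_k=1$, we have $\|v_k\|_2\ge1$. The map $z\mapsto S(z-x)$ is a bijection from $\mathcal H$ to $H_0^N$. In these coordinates, both $\Psi$ and its linear approximation at $x$ are sums over $k$. Hence $F(z)=\sum_kF_k(s_k(z-x))$ for functions $F_k$ on $H_0$ with $F_k(0)=0$, and
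$$P(G)=\sum_kP_k(v_k^\top G),\qquad P_k(\omega)=\sup_{y\in H_0}\big\{-\langle\omega,y\rangle-F_k(y)\big\}. \tag{6}$$
Each $P_k$ is convex and nonnegative.

We have $v_k^\top G_n=\sum_l\gamma_{k,l}h_l$, where $\gamma_{k,l}=\sum_tv_{k,i_t}\xi_{t,l}$. For fixed $k$, the variables $\gamma_{k,1},\dots,\gamma_{k,m}$ are independent, identically distributed and symmetric. By (3), $\mathbb E|\gamma_{k,l}|\ge\tau:=\sqrt{N/2}$.

Let $\zeta$ be uniform on $\{\pm1\}^m$ and independent of these variables. Then $(\gamma_{k,l})_l$ has the same law as $(\zeta_l|\gamma_{k,l}|)_l$. Moreover, the function $\alpha\mapsto\mathbb E\,P_k(\alpha\sum_l\zeta_lh_l)$ is even and convex, hence nondecreasing on $[0,\infty)$. Applying Jensen's inequality conditionally on $\zeta$, we obtain
$$\mathbb E\,P_k\Big(\tau\sum_l\zeta_lh_l\Big)\le\mathbb E\,P_k(v_k^\top G_n). \tag{7}$$

Choose $\varepsilon_{k,l}\in\{\pm1\}$ with $\varepsilon_{k,l}\,s_ka_l=|s_ka_l|$. Using the same $\zeta$ for all $k$, define
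$$\omega_k=-\tau\sum_l\varepsilon_{k,l}\zeta_lh_l,\qquad W_\zeta=\sum_ks_k^\top\omega_k .$$
Then $v_k^\top W_\zeta=\omega_k$, and $\omega_k$ has the law of $\tau\sum_l\zeta_lh_l$. Combining (5), (6) and (7) gives
$$\mathbb E\,P(W_\zeta)\le r. \tag{8}$$
For any $N\times d$ matrix $y$, we have $\langle W_\zeta,y\rangle=\sum_k\langle\omega_k,s_ky\rangle$. Since $\|\omega_k\|_\infty\le\tau$ and $\|s_ky\|_1\le\sqrt N\|y\|$, it follows that
$$\langle W_\zeta,Z_\zeta\rangle=-\tau Q,\qquad|\langle W_\zeta,y\rangle|\le\frac n{\sqrt2}\|y\|. \tag{9}$$

**Step 5: reaching the comparator.** Fix $\zeta\in\{\pm1\}^m$. Starting from $x$, chase $u'=u+\frac\rho2Z_\zeta$. By (R), after fewer than $n$ rounds we reach an iterate $z$ with $\|z-u'\|\le2r/n$. Thus
$$z-x=\tfrac\rho2Z_\zeta+y,\qquad\|y\|\le3r/n .$$
Let $G$ be the sum of the gradients played, so that $z=X(G)$ by Step 2. The regret of these rounds is nonnegative against $u'$ and at most $2r$ against $u+\rho Z_\zeta$. Subtracting gives $-\frac\rho2\langle G,Z_\zeta\rangle\le2r$. By (4), $F(z)\le2r+n\|y\|\le5r$.

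Finally, (9) and the identity $\frac\rho2\tau Q=12r/\sqrt2$ give
$$P(W_\zeta)\ge\langle W_\zeta,x-z\rangle-F(z)\ge\frac{12r}{\sqrt2}-\frac{3r}{\sqrt2}-5r>r .$$
This holds for every $\zeta$, which contradicts (8). ∎

**Proof of Theorem 1.** Let $L=\big\lfloor\sqrt{T/(5N^2b)}\big\rfloor$ and $\rho=1/(2L)$. The condition on $T$ ensures that $L\ge1$, that $2L\ge\sqrt{T/(5N^2b)}$, and that $\rho\le\mu/N^4$.

The adversary maintains a matrix $\theta\in\Delta^m$ and the *current comparator* $u=\frac12u_0+\frac12\Pi\theta\in\mathcal U_\Pi$. By convexity, $K$ always contains the ball of radius $\mu$ around $u$. Initially, the rows of $\theta$ are uniform on disjoint sets of $2^b$ coordinates.

The construction has $b$ epochs. At the start of an epoch, $\theta^{(l)}$ is uniform on some set $J_l$. Split this set into halves $J_l^+$ and $J_l^-$, and let $f_l=(\mathbf 1_{J_l^+}-\mathbf 1_{J_l^-})/|J_l|$. During the epoch,
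$$\theta^{(l)}=\mathbf 1_{J_l}/|J_l|+\lambda_lf_l,$$
where $\lambda_l\in[-1,1]$ is a multiple of $1/L$ that starts at $0$. We call $l$ *live* if $|\lambda_l|<1$.

An epoch has $L^2$ phases. In each phase, apply Lemma 6 at the current comparator, taking $a_l$ to be column $l$ of $\Pi$ if $l$ is live and $a_l=0$ otherwise. The lemma supplies $\zeta$ and a continuation. Then toss a fair coin.

- On heads, play the continuation and add $\zeta_l/L$ to each live $\lambda_l$. The comparator becomes $u+\rho Z_\zeta$.
- On tails, play nothing and subtract $\zeta_l/L$ from each live $\lambda_l$. The comparator becomes $u-\rho Z_\zeta$.

At the end of the epoch, round each $\lambda_l$ at random to $\pm1$, preserving its mean. Each $\theta^{(l)}$ is then uniform on one half of $J_l$. The whole construction uses at most $5N^2L^2b\le T$ rounds, and we pad it with zero losses.

The current comparator is a martingale. The regret of a phase is an affine function of the comparator, and this function is determined once the coin of that phase has been tossed. The phase therefore has the same expected regret against the final comparator as against the comparator just after its toss. By Lemma 6, this expectation is at least $\rho\sqrt N\,\mathbb E[Q]/48$, where $Q$ is computed for that phase.

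After $j$ phases of an epoch, $l$ fails to be live with probability at most $\mathbb E\lambda_l^2\le j/L^2$. Each $l$ is thus live in at least $L^2/2$ phases in expectation. Hence the values $\mathbb E[Q]$ sum to at least $L^2N\kappa/2$ over an epoch, where $\kappa=\kappa(S,\Pi)$. The expected total regret against the final comparator is at least
$$b\cdot\frac{\rho\sqrt N}{48}\cdot\frac{L^2N\kappa}2=\frac{bLN^{3/2}\kappa}{192}\ge\frac{\kappa\sqrt{NTb}}{384\sqrt5}\ge\frac{\kappa\sqrt{NTb}}{900}.$$
Some realization has regret at least this large. ∎

### A.2 Proof of Theorem 2

We first recall the usual single-task bound. Label $2^{b'}$ coordinates by $\{\pm1\}^{b'}$, where $b'=\lfloor\log_2d\rfloor$, and use $b'$ blocks of $\lfloor T/b'\rfloor$ rounds. In each round of block $e$, the loss of a coordinate is the $e$-th bit of its label times a common fresh uniform sign. Unlabeled coordinates have loss zero. Any learner has expected loss zero, while by (3) the best coordinate has expected loss at most $-b'\sqrt{\lfloor T/b'\rfloor/2}$. Hence, for $T\ge\log_2d$,
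$$R_T^*(\mathcal U)\ge c\sqrt{T\ln d}\quad\text{if $\mathcal U$ contains all $u\in\Delta^N$ with equal rows.} \tag{10}$$

**Lower bound for MT-OMD.** For $\phi\in\{\pm1\}^N$, let $\Pi_\phi$ have the two columns $\frac12(\mathbf 1\pm\frac\sigma2\phi)$. Since $(1-\sigma/2)/(1+\sigma/2)\ge1-\sigma$, we have $\mathcal U_{\Pi_\phi}\subseteq\mathbf\Delta_\sigma$. Points of $\mathcal H$ within distance $\sigma/d$ of $u_0$ have all entries between $(1-\sigma/2)/d$ and $(1+\sigma/2)/d$, so they also belong to $\mathbf\Delta_\sigma$. We may therefore take $\mu=\sigma/(2d)$.

For every row vector $s$, we have $\|s\Pi_\phi\|_1\ge\frac\sigma2|s\phi|$. Averaging over $\phi$ and using (3), we find $\phi$ with $\kappa(S,\Pi_\phi)\ge\sigma/(2\sqrt2)$. Theorem 1 with $m=2$ gives $R_T(\mathbf\Delta_\sigma)\ge c\,\sigma\sqrt{NT\ln d}$. Together with (10), this proves the first claim.

**Minimax rate.** Activate each task $\lfloor T/N\rfloor$ times, with loss vectors $\pm(1,-1,0,\dots,0)$ and independent uniform signs. Consider the comparators with rows $\frac12(1+\frac\sigma2\phi_i,\,1-\frac\sigma2\phi_i,\,0,\dots,0)$, and choose $\phi$ in hindsight. By (3), the expected regret of any learner is at least $\frac\sigma2N\sqrt{\lfloor T/N\rfloor/2}$. Combining this with (10) and Proposition 4 proves the second claim. ∎

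### A.3 Proof of Theorem 3

The first claim follows from (10) and Proposition 5.

**Choice of $\Phi$.** Draw the entries of $\Phi$ as independent uniform signs. The symmetrization and contraction inequalities (Vershynin, 2018) give
$$\mathbb E\sup_{\|s\|_2\le1}\Big(\mathbb E|s\phi_1|-\frac{\|s\Phi\|_1}D\Big)\le\frac2D\,\mathbb E\Big\|\sum_l\xi_l\phi_l\Big\|_2\le2\sqrt{\frac ND}=\frac1{4\sqrt2}.$$
The supremum is nonnegative, so by Markov's inequality it is at most $1/(2\sqrt2)$ with probability at least $1/2$. Also, $\|\Phi\|_{\rm op}\le C(\sqrt N+\sqrt D)$ with probability at least $3/4$ (Vershynin, 2018, Theorem 4.4.5). Using (3), we can therefore fix $\Phi$ such that
$$\frac{\|s\Phi\|_1}D\ge\frac{\|s\|_2}3\ \text{ for all }s,\qquad\|\Phi\|_{\rm op}\le C\sqrt N. \tag{11}$$

Let $\theta_l^+$ and $\theta_l^-$ be the prototypes of attribute $l$, and let $\bar\theta$ be the mean of all $2D$ prototypes. If $Y$ has rows $(\theta_l^+-\theta_l^-)/2$, then
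$$\Pi\theta=\mathbf 1\bar\theta+\Phi Y/D. \tag{12}$$

**An interior ball.** The convex set $\{\Phi\alpha/D:\|\alpha\|_\infty\le1\}$ has support function $s\mapsto\|s\Phi\|_1/D$. By (11), it contains the Euclidean ball of radius $1/3$.

Let $y\in H_0^N$ satisfy $\|y\|\le1/(3d\sqrt N)$. Its entries have absolute value at most $\|y\|/2$, so its columns have Euclidean norm at most $1/(6d)$. Thus $y=\Phi Y/D$ for some $Y$ with entries bounded by $1/(2d)$. Subtracting from each row of $Y$ its mean preserves this identity and leaves the entries bounded by $1/d$. The prototypes $\theta_l^\pm=\mathbf 1/d\pm Y^{(l)}$ then show that $u_0+y\in\mathcal U_\Pi$. We may therefore take $\mu=1/(6d\sqrt N)$.

**Lower bound.** Since $d$ may be smaller than the number of prototypes, we merge some of them. Partition the attributes into $\nu=\min\{D,\lfloor d/4\rfloor\}$ groups of size at most $2D/\nu$. Given signs $\xi_l$, let $\Pi'$ have the two columns $\frac1{2D}\sum_{l\in I}(\mathbf 1\pm\xi_l\phi_l)$ for each group $I$. This matrix is obtained by merging columns of $\Pi$, so it is row-stochastic and $\mathcal U_{\Pi'}\subseteq\mathcal U_\Pi$.

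For uniform signs, (3), the Cauchy–Schwarz inequality and (11) give
$$\mathbb E\|s\Pi'\|_1\ge\frac1D\sum_I\mathbb E\Big|\sum_{l\in I}\xi_l\,s\phi_l\Big|\ge\sqrt{\frac\nu{4D}}\;\frac{\|s\Phi\|_1}D\ge\frac16\sqrt{\frac\nu D}\,\|s\|_2 .$$
Hence $\kappa(S,\Pi')\ge\frac16\sqrt{\nu/D}$ for some choice of signs. Theorem 1 applies with $m=2\nu$ and $b=\lfloor\log_2(d/(2\nu))\rfloor\ge1$, and yields $R_T(\mathcal U_\Pi)\ge c\sqrt{\nu bT}$.

If $d<4D$, then $\nu\ge d/8\ge\frac18N\ln(1+d/N)$. Otherwise, $\nu=128N$ and $b\ge c\ln(1+d/N)$. This proves the second claim.

**Upper bound.** Let $q\ge2$ and $1/p+1/q=1$. Take $A=(N+1)I_N-\mathbf 1\mathbf 1^\top$, $x_1=u_0$, and $\psi=\frac12\|\cdot\|_p^2$, which is $\frac1{q-1}$-strongly convex with respect to $\|\cdot\|_p$. Loss vectors have $\ell_q$ norm at most $d^{1/q}$, so Theorem 1 of Cesa-Bianchi et al. (2022) gives
$$R_T(u)\le\frac1\eta\sum_iB_\psi\big((A^{1/2}u)^{(i)},\mathbf 1/d\big)+\frac{\eta(q-1)}2\,Td^{2/q}\max_iA^{-1}_{ii}.$$
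Here $A^{-1}_{ii}=2/(N+1)$ and $(A^{1/2}u)^{(i)}=\bar u+\sqrt{N+1}\,(u^{(i)}-\bar u)$. Since $\nabla\psi(\mathbf 1/d)$ is a constant vector, $B_\psi(y,\mathbf 1/d)\le\psi(y)$ whenever $y$ sums to one. With $V_p=\sum_i\|u^{(i)}-\bar u\|_p^2$, the sum of divergences is therefore at most $(N+1)(1+V_p)$.

For $u\in\mathcal U_\Pi$, (11) and (12) give $V_2\le\|\Phi\|_{\rm op}^2\|Y\|_F^2/D^2\le C$. The interpolation inequality $\|y\|_p\le\|y\|_1^{1-2/q}\|y\|_2^{2/q}$ and Hölder's inequality then give
$$V_p\le4N^{1-2/q}V_2^{2/q}\le CN^{1-2/q}.$$
Tuning $\eta$, we obtain $R_T(\mathcal U_\Pi)\le C\sqrt q\,(d/N)^{1/q}\sqrt{NT}$. The choice $q=\max\{2,\ln(d/N)\}$ proves the third claim. ∎

### A.4 Proof of Proposition 4

For $u\in\mathbf\Delta_\sigma$ and $\sigma\le1/2$, we have $u^{(i)}_j\le2\bar u_j$ and $|u^{(i)}_j-\bar u_j|\le2\sigma\bar u_j$. Thus $\Gamma$ is continuous on $\mathbf\Delta_\sigma$ and takes values in $[0,\ln d+4\sigma^2N]$.

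At a point with positive entries, the second derivative of $\Gamma$ in direction $y$ is
$$\sum_j\frac{\bar y_j^2}{\bar u_j}+2\sum_{i,j}\frac{\big(z^{(i)}_j\big)^2}{\bar u_j},\qquad\text{where } z^{(i)}_j=y^{(i)}_j-\bar y_j\frac{u^{(i)}_j}{\bar u_j}.$$
For each $i$, the Cauchy–Schwarz inequality bounds this from below by
$$\|\bar y\|_1^2+2\|z^{(i)}\|_1^2\ge\tfrac29\big(2\|\bar y\|_1+\|z^{(i)}\|_1\big)^2\ge\tfrac29\|y^{(i)}\|_1^2 .$$
By continuity, $\Gamma$ is $\frac29$-strongly convex on $\mathbf\Delta_\sigma$ with respect to $\|\cdot\|$. Elements of $\mathcal G$ have dual norm at most one. The standard FTRL bound (Orabona, 2019, Chapter 7) is then $(\ln d+4\sigma^2N)/\eta+9\eta T/4$, and optimizing $\eta$ gives the result. ∎

### A.5 Proof of Proposition 5

Let $T_l$ be the number of rounds in which copy $l\le2D$ is used, so that $\sum_lT_l=DT$. The regret against $\Pi\theta$ is $1/D$ times the sum of the regrets of the copies against their own prototypes. The standard EG bound (Orabona, 2019, Chapter 6) gives
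$$R_T(\Pi\theta)\le\frac1D\sum_{l=1}^{2D}\Big(\frac{\ln d}\eta+\frac{\eta T_l}2\Big)=\frac{2\ln d}\eta+\frac{\eta T}2=2\sqrt{T\ln d}.\qquad∎$$
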